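# Estimating spot volatility at rate $n^{1/8}$ under dependent noise and a growing number of infinite variation jump components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the spot volatility of an Itô semimartingale with infinite variation jumps from $n$ observations contaminated by serially dependent noise. For jump activity above $3/2$, the available central limit theorem has a rate slower than $n^{1/8}$. It assumes Gaussian noise and a fixed number of symmetric stable-like components with indices on a lattice. We construct an explicit estimator that satisfies a feasible central limit theorem at the exact rate $n^{1/8}$ for every activity below $2$. The jumps may be asymmetric and the noise non-Gaussian. The indices may be unknown, random and arbitrarily close to each other, and there may be $K_n=o(\log n)$ of them. The sampling variance matches the Gaussian parametric bound, which lowers the earlier variance by a factor of at least $2.41$. We also prove that the condition $K_n=o(\log n)$ cannot be weakened by any estimator.

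## 1. Introduction

Prices of liquid assets are recorded so often that their volatility can be measured at a single instant. The usual model for a log-price on $[0,1]$ is an Itô semimartingale
$$X_t=X_0+V_t+\int_0^t\sigma_s\,dB_s+J_t. \tag{1}$$
Here $B$ is a Brownian motion, $J$ is a martingale of small jumps, and the finite variation process $V$ collects the drift and the remaining jumps. Our target is the spot volatility $c_\tau=\sigma_\tau^2$. Two features of the data stand in the way.

The first is jumps. Their activity index is the infimum of all $r$ with $\sum_t|\Delta X_t|^r<\infty$, and they have infinite variation when it exceeds one. Very active jumps imitate a Brownian motion, and without further structure they slow down volatility estimation (Jacod and Reiß, 2014; see also Y. Liu, 2026). The usual structure is that the tail of the jump measure is close to a sum of a few powers. Under such conditions Jacod and Todorov (2014, 2016) and Mies (2020) recover the rate $\sqrt n$ for integrated or constant volatility. For spot volatility, Liu, Liu and Liu (2018) obtain a nearly optimal rate with symmetric jumps. Boniece, Figueroa-López and Zhou (2025) reach the exact rate $n^{1/4}$ for one index below $20/11$. None of these papers has noise.

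The second feature is market microstructure noise. We observe
$$Y_{i/n}=X_{i/n}+w_{i/n}\chi_i,\qquad i=0,\dots,n, \tag{2}$$
where $w$ is a random scale and $(\chi_i)$ is stationary. Noise is commonly removed by pre-averaging (Jacod et al., 2009), which Jacod and Todorov (2018) combine with empirical characteristic functions for integrated quantities. For spot volatility the benchmark rate drops to $n^{1/8}$. Figueroa-López and Wu (2024) attain it with conditionally independent noise when the activity is below $3/2$. In that range, Bibinger and Winkelmann (2018) obtain the variance of the spectral method of Reiß (2011) at a slightly slower rate.

The closest work is Liu and Liu (2022). To our knowledge it is the only one that approaches $n^{1/8}$ for activity above $3/2$. Its Theorem 3 has rate $n^{1/8}/(\log n)^a$ with $a>0$. It is stated for Gaussian noise and a fixed number of symmetric jump components whose indices lie on a lattice. The authors report that their bias correction is unstable and ask for a better one.

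This paper makes three contributions.

First, we prove a feasible central limit theorem at the exact rate $n^{1/8}$ for every activity below $2$. It needs no symmetry, no lattice and no Gaussian noise. Its sampling variance is that of the spectral method without jumps.

Second, we give a closed-form bias correction with a deterministic stability bound. The bound involves neither the sizes of the jump components nor the gaps between their indices. The limit theorem is therefore uniform, and it allows $K_n=o(\log n)$ components. In particular, a fixed number of components need not be known or estimated.

Third, we show that $o(\log n)$ is the exact limit. With order $\log n$ components, the rate $n^{1/8}$ is lost for every activity bound above $3/2$, and every polynomial rate is lost when that bound is close enough to $2$.

Section 2 gives the assumptions, Section 3 the estimator and Section 4 the results. Section 5 concludes. The proofs are in the Appendix.

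## 2. Model setup

Fix constants $L\ge2$ and $1<r<3/2<\beta<2$, and a bounded nondecreasing function $\varpi\ge0$ with $\varpi(0+)=0$. Fix also integers $K_n\ge1$ and numbers $3\le\Gamma_n=n^{o(1)}$. Everything else in the model may depend on $n$.

### 2.1. Latent log-price process

Let $W=(B,\widetilde B)$ be a two-dimensional standard Brownian motion for a filtration $(\mathcal F_t)$. All processes below are progressively measurable, $\sigma=\sqrt c$, and
$$c_t=c_0+\int_0^t\tilde\sigma_s\cdot dW_s+\widetilde V_t .$$

**Assumption 1.** We have $1/L\le c_t\le L$ and $|\tilde\sigma_t|\le L$. For $s<t$,
$$\mathbf E\int_s^t|dV|\le L(t-s),\qquad \mathbf E(c_t-c_s)^2\le L(t-s),$$
$$\mathbf E|\tilde\sigma_t-\tilde\sigma_s|^2\le\varpi(t-s),\qquad \mathbf E|\widetilde V_t-\widetilde V_s|\le\varpi(t-s)\sqrt{t-s}.$$

Leverage and common jumps of price and volatility are allowed. The last condition holds when $\widetilde V$ is a bounded drift plus a compensated Poisson integral whose integrand is dominated by a square integrable deterministic function. This is seen by splitting the jumps at a small level.

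The process $J$ is a purely discontinuous martingale with $|\Delta J|\le1$ and jump compensator $dt\,F_t(dx)$. For $x>0$ put $\overline F_t^{\pm}(x)=F_t(\{y:\pm y>x\})$ and $\overline F_t=\overline F_t^++\overline F_t^-$.

**Assumption 2.** For all $s,t$ and all $x>0$:

(a) $\overline F_t(x)\le Lx^{-\beta}$;

(b) $\mathbf E|\overline F^\pm_t(x)-\overline F^\pm_s(x)|\le L\big(x^{-r}+|t-s|^{1/2}x^{-\beta}\big)$;

(c) $\mathbf E|\overline F_t(x)-Q_t(x)|\le L\big(x^{-r}+n^{-1/8}x^{-\beta}\big)$, where
$$Q_t(x)=\sum_{k=1}^{K_n}a_{k,t}\,x^{-\beta_{k,t}}$$
is real-valued, and $a_{k,t},\beta_{k,t}$ are real or complex random variables with $1<\operatorname{Re}\beta_{k,t}\le\beta$.

**Remark 1.** For a fixed model, boundedness conditions are needed only after localization (Jacod and Protter, 2012, Section 4.4.1). The jumps of Liu and Liu (2022) then satisfy Assumption 2. Their finite variation part goes into $V$. The rest has tails $\overline F^\pm_t(x)=\sum_{k:\beta_k>r}a^\pm_{k,t}x^{-\beta_k}+O(x^{-r})$, where the $a^\pm_{k,t}$ are bounded Lipschitz functions of their jump coefficients.

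Assumption 2 also covers the following cases.

- Arbitrary jumps with tails $O(x^{-r})$, by taking $Q_t=0$.
- Indices that vary randomly in time.
- A fixed process with infinitely many indices, even dense in an interval, if the $k$th coefficient is at most $1/k!$. Here one takes $K_n=\lceil\log n/\log\log n\rceil$.

### 2.2. Market microstructure noise

Let $(\chi_i)_{i\in\mathbb Z}$ be centered, strictly stationary and independent of $\mathcal F_1$. Put $\mathcal E_i=\sigma(\chi_l:l\le i)$, $\rho(l)=\mathbf E\chi_0\chi_l$, and
$$\gamma(k)=\big\|\mathbf E[\chi_k|\mathcal E_0]\big\|_3+\sup_{l\ge0}\big\|\mathbf E[\chi_k\chi_{k+l}|\mathcal E_0]-\rho(l)\big\|_{3/2}.$$

**Assumption 3.** We have $0\le w_t\le L$ and $\mathbf E(w_t-w_s)^2\le L|t-s|$. Moreover,
$$\sum_{k\ge0}(k+1)\gamma(k)\le\Gamma_n,\qquad \varsigma^2:=\sum_{l\in\mathbb Z}\rho(l)\le L.$$

We call $\eta_t=\varsigma w_t$ the long-run noise level. The class of all models satisfying Assumptions 1–3 is denoted by $\mathcal P_n(r,\beta)$.

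**Remark 2.** The condition on $\gamma$ holds for every $d_n$-dependent sequence with bounded third moments and $d_n=n^{o(1)}$. This contains the dependence range allowed by Liu and Liu (2022) at their nearly optimal rate. Infinite-order dependence is also covered. If $\chi_0\in L^s$ with $s>3$ and $\alpha_k$ are the strong mixing coefficients, then $\gamma(k)\le C\alpha_k^{1/3-1/s}$ for $k\ge1$ (McLeish, 1975, Lemma 2.1).

## 3. Spot volatility estimator

### 3.1. Pre-averaging

Set
$$p=\lceil\sqrt n\log n\rceil,\quad \delta=p/n,\quad\theta=p/\sqrt n,\quad m=\lceil\log^2n\rceil,\quad N=\lceil n^{1/4}\rceil,$$
and $s_i=\lfloor n\tau\rfloor/n+i\delta$. We use the blocks $(s_i,s_{i+1}]$ with $-N\le i<N$. Following Reiß (2011), we pre-average each block with the sine weights $g_{jl}=\sqrt2\sin(\pi jl/p)$, $j=1,\dots,m$. For a process $U$, let
$$\overline U_{ij}=\delta^{-1/2}\sum_{l=1}^{p}g_{j,l-1}\big(U_{s_i+l/n}-U_{s_i+(l-1)/n}\big).$$

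By summation by parts, the noise in $\overline Y_{ij}$ is $\sum_{l=1}^pb_{jl}w_{s_i+l/n}\chi_{ns_i+l}$, where $b_{jl}=\delta^{-1/2}(g_{j,l-1}-g_{jl})$. Orthogonality of discrete sines and cosines gives
$$\frac1p\sum_{l=1}^pg_{j,l-1}g_{j',l-1}=1_{\{j=j'\}},\qquad\sum_{l=1}^pb_{jl}b_{j'l}=\lambda_j1_{\{j=j'\}},\qquad\lambda_j=4n\sin^2\frac{\pi j}{2p}. \tag{3}$$

### 3.2. Construction of the estimator

**Assumption 4.** The kernel $H$ satisfies $0\le H(x)\le Le^{-|x|/L}$ and $\int H=1$.

Let $h_n$ be deterministic with $h_n=O(n^{-1/4})$ and $h_n=n^{-1/4+o(1)}$. Put $\mathcal G_i=\mathcal F_{s_i}\vee\mathcal E_{ns_i}$. The bandwidth $h$ is either $h_n$ or, more generally, a $\mathcal G_{-N}$-measurable variable with $h/h_n$ in a fixed compact subset of $(0,\infty)$. Write $K=K_n$ and
$$\varepsilon_n=(h_n\sqrt n)^{-1/2},\qquad u_n=\exp\big(-\sqrt{K\log n}\big),\qquad H_i=\frac{\int_{i\delta/h}^{(i+1)\delta/h}H}{\int_{-N\delta/h}^{N\delta/h}H}.$$
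For $h_n=n^{-1/4}$ we have $\varepsilon_n=n^{-1/8}$. The estimator is built in three steps.

**Step 1: characteristic exponents.** Define
$$\widehat\varphi_j(u)=\sum_iH_i\,e^{\mathrm iu\overline Y_{ij}},\qquad y_j(u)=-\frac2{u^2}\log\big(|\widehat\varphi_j(u)|\vee n^{-1}\big).$$
With constant coefficients, $y_j(u)$ is close to $c+\lambda_j\eta^2$ plus a linear combination of the powers $u^{\beta_k-2}$. Asymmetry of the jumps only rotates the characteristic function, so the modulus removes it. Jacod and Reiß (2014) use the modulus for Lévy processes without noise.

**Step 2: removing the jumps.** For $y\in\mathbb R^{2K+1}$ and $f\in\mathbb R^{K+1}$, both indexed from $0$, put $(f*y)_l=\sum_{k=0}^Kf_ky_{l+k}$ for $0\le l\le K$. Given $\mu>0$, let $\hat f$ minimize
$$\sum_{l=0}^{K-1}\big((f*y)_{l+1}-(f*y)_l\big)^2+\mu^2\sum_{k=0}^Kf_k^2\qquad\text{subject to }\sum_kf_k=1, \tag{4}$$
and set $\mathcal T_\mu(y)=(\hat f*y)_0$. Explicitly, $\hat f$ is proportional to $(\mathsf D^\top\mathsf D+\mu^2I)^{-1}\mathbf 1$, where $\mathsf D_{lk}=y_{l+k+1}-y_{l+k}$. We define
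$$\hat v_j=\mathcal T_{u_n\varepsilon_n}\Big(\big(y_j(2^{l-2K}u_n)\big)_{0\le l\le2K}\Big).$$

The map $\mathcal T_\mu$ is a ridge version of the transformation of Shanks (1955), regularized as in Scieur, d'Aspremont and Bach (2016). For $K=1$ and $\mu=0$ it reduces to the one-step correction of Jacod and Todorov (2014) and Liu and Liu (2022).

**Step 3: removing the noise.** We regress $\hat v_j$ on $(1,\lambda_j)$ and keep the intercept, in the spirit of multi-scale estimators (Zhang, 2006). For $v\in(0,\infty)^m$, let $T_k=\sum_j\lambda_j^kv_j^{-2}$ and
$$\omega_j(v)=\frac{T_2-T_1\lambda_j}{v_j^2(T_0T_2-T_1^2)},\qquad q(v)=\sum_j\omega_j(v)^2v_j^2=\frac{T_2}{T_0T_2-T_1^2}.$$
These weights minimize $\sum\omega_j^2v_j^2$ subject to
$$\sum_j\omega_j=1,\qquad\sum_j\omega_j\lambda_j=0. \tag{5}$$
Inside $\omega_j(\hat v)$ and $q(\hat v)$ we replace each $\hat v_j$ by $\hat v_j\vee n^{-1}$. The estimator is
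$$\hat c_\tau=\sum_{j=1}^m\omega_j(\hat v)\,\hat v_j. \tag{6}$$
It uses neither $r$, nor $\beta$, nor the dependence range of the noise.

## 4. Asymptotic properties

Let $\overline H(x)=\int_x^\infty H$ for $x\ge0$ and $\overline H(x)=-\int_{-\infty}^xH$ for $x<0$. Define
$$\Sigma_n=\frac{8\eta_\tau\sigma_\tau^3}{h\sqrt n}\int H^2+h\,|\tilde\sigma_\tau|^2\int\overline H^2. \tag{7}$$

**Theorem 1.** *Let $K_n=o(\log n)$ and let Assumption 4 hold. Take any sequence of models in $\mathcal P_n(r,\beta)$, and any times $\tau=\tau_n$ in a compact subset of $(0,1)$. Then $\hat c_\tau-c_\tau=O_p(\varepsilon_n)$. If moreover $\varepsilon_n^2/\Sigma_n=O_p(1)$, then*
$$\frac{\hat c_\tau-c_\tau}{\sqrt{\Sigma_n}}\to^d\mathcal N(0,1). \tag{8}$$

Since the sequence of models is arbitrary, the conclusions are uniform over the class. The last hypothesis only excludes a degenerate limit. It holds, for example, when $\eta_\tau$ is bounded away from zero. The choice $h_n=n^{-1/4}$ gives the exact rate $n^{1/8}$. The choice $K_n=\lceil\sqrt{\log n}\rceil$ gives one estimator that is valid for every fixed number of jump components.

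The constant $8\eta\sigma^3$ is the inverse Fisher information for $\sigma^2$ with constant volatility, independent Gaussian noise and no jumps (Gloter and Jacod, 2001; Reiß, 2011). Removing the jumps therefore costs nothing to first order.

Liu and Liu (2022) undersmooth, so the second term of (7) is negligible in their setting. With block length $\vartheta\sqrt n$ and weight function $g$, their variance is the first term of (7) with $8\eta\sigma^3$ replaced by
$$2\vartheta\Big(\sigma^2+\frac{\eta^2\int g'^2}{\vartheta^2\int g^2}\Big)^2\ \ge\ \frac{32\pi}{3\sqrt3}\,\eta\sigma^3 .$$
The inequality follows from Wirtinger's inequality $\int g'^2\ge\pi^2\int g^2$ and minimization over $\vartheta$. For the same kernel and bandwidth, our variance is thus smaller by a factor of at least $4\pi/(3\sqrt3)>2.41$.

*Table 1. Central limit theorems for spot volatility under noise at or near the rate $n^{1/8}$.*

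| | Rate | Activity | Conditions above activity $3/2$ |
|---|---|---|---|
| Bibinger and Winkelmann (2018) | $n^{1/8-a}$, $a>0$ | up to $3/2$ | rate deteriorates |
| Figueroa-López and Wu (2024) | $n^{1/8}$ | below $3/2$ | rate deteriorates |
| Liu and Liu (2022) | $n^{1/8}/(\log n)^a$ | below $2$ | symmetry, lattice, fixed $K$ |
| Theorem 1 | $n^{1/8}$ | below $2$ | $K_n=o(\log n)$ |

The first two papers permit some forms of dependence between noise and price that (2) does not.

To make (8) feasible, let $m'=\lceil n^{1/16}\rceil$ and $t_l=\tau-ln^{-1/8}$ for $1\le l\le m'+1$. Let $\check c_l$ be the estimator (6) at time $t_l$ with $h=h_n=n^{-1/4}$. Put
$$\check\Upsilon=2\theta\,q(\hat v)\ \text{ computed at }t_1,\qquad\check\sigma=\frac{n^{1/16}}{z}\operatorname*{median}_{l\le m'}|\check c_l-\check c_{l+1}|,$$
where $z$ is the median of $|\mathcal N(0,1)|$. Let $\widehat\Sigma_n$ be (7) with $\check\Upsilon$ and $\check\sigma$ in place of $8\eta_\tau\sigma_\tau^3$ and $|\tilde\sigma_\tau|$.

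**Theorem 2.** *Under the hypotheses of (8), the same limit holds with $\widehat\Sigma_n$ in place of $\Sigma_n$. Suppose further that $\eta_\tau\wedge|\tilde\sigma_\tau|\ge1/L$. Then one may take $H(x)=e^{-|x|}/2$, $h_n=n^{-1/4}$ and $h=h_n\check\Upsilon^{1/2}/\check\sigma$, and this gives*
$$\frac{n^{1/8}(\hat c_\tau-c_\tau)}{(2\eta_\tau\sigma_\tau^3|\tilde\sigma_\tau|^2)^{1/4}}\to^d\mathcal N(0,1).$$

The exponential kernel is known to minimize variances of the form (7); see Figueroa-López and Wu (2024).

We next show that the number of indices cannot be increased. Consider the statement
$$\limsup_{n\to\infty}\ \inf_{\tilde c}\ \sup_{\mathrm P\in\mathcal P_n(r,\beta)}\mathrm P\big(|\tilde c-c_\tau|\ge n^{-a}\big)\ge\frac12, \tag{9}$$
where the infimum is over all estimators.

**Theorem 3.** *Suppose $\limsup K_n/\log n>0$.*

1. *For every $a>0$ there is $\beta<2$ such that (9) holds for every $r$.*
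2. *For every $\beta\in(3/2,2)$ there are $r<3/2$ and $a<1/8$ such that (9) holds.*

Both parts use only Lévy processes and independent standard normal noise. In part 1 the jump components are symmetric truncated stable processes with indices on a lattice. Symmetry and a lattice therefore do not remove the obstruction.

Call $n^{1/8}$ *attainable* for $(r,\beta)$ if some estimator has error $O_p(n^{-1/8})$ uniformly over $\mathcal P_n(r,\beta)$. Theorems 1 and 3 give the following at once.

**Corollary.** *The following are equivalent:*

1. *$K_n=o(\log n)$.*
2. *The rate $n^{1/8}$ is attainable for all $(r,\beta)$.*
3. *It is attainable for some $r$ and all $\beta<2$.*
4. *It is attainable for some $\beta>3/2$ and all $r<3/2$.*

## 5. Conclusion and future work

Under dependent noise, stable-like jumps of any activity below $2$ can be removed from a spot volatility estimator with no loss in rate or variance. This is possible throughout our classes exactly when the number of indices is $o(\log n)$.

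The results are asymptotic, and the tuning sequences were chosen for the proofs. We have not studied finite-sample performance, and a practical choice of $u_n$ and of the ridge parameter remains to be found. The exact minimax exponent when $K_n/\log n$ has a positive limit is also open.

## Appendix

We first fix notation, then prove seven lemmas, and finally prove the theorems.

### A.1. Preliminary definitions

The constants $C,\kappa>0$ may change from line to line and do not depend on $n$ or on the model. All statements are for large $n$. We write $\xi=O_1(a_n)$ if $\mathbf E|\xi|\le Ca_n$ uniformly in all free indices. Factors $n^{o(1)}$ are absorbed into $n^{-\kappa}$. We put $\mathbf E_i=\mathbf E[\,\cdot\,|\mathcal G_i]$ and $\Delta_iW=W_{s_{i+1}}-W_{s_i}$. A star denotes evaluation at time $s_{-N}$.

We have $\delta=n^{-1/2+o(1)}$, $N\delta=n^{-1/4+o(1)}$, $\lambda_j\le C\log^2n$ and $n^{-1/8}/C\le\varepsilon_n\le n^{-1/8+o(1)}$. Let $\mathcal U=\{2^{l-2K}u_n:0\le l\le2K\}$. In Lemmas 2–6 we assume $K=o(\log n)$, which gives
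$$\min\mathcal U=n^{-o(1)},\qquad C^K(\log n)^Cu_n\to0\quad\text{for every }C. \tag{10}$$
There are $O(\log^3n)$ pairs $(j,u)$ with $u\in\mathcal U$. A bound $O_1(n^{-a-\kappa})$ for each pair therefore also holds for the maximum over all pairs.

By Assumption 4, $H_i\le k_i:=C(\delta/h_n)e^{-|i|\delta/(Ch_n)}$, and
$$\sum_ik_i\le C,\qquad\sum_ik_i^2\le C\theta\varepsilon_n^2,\qquad\sum_ik_i\sqrt{|i|\delta}\le C\sqrt{h_n}\le C\varepsilon_n. \tag{11}$$

Define
$$\overline\chi_{ij}=\sum_{l=1}^pb_{jl}\chi_{ns_i+l},\qquad S_{ij}=\sigma_*\overline B_{ij}+w_*\overline\chi_{ij},$$
$$v_{ij}=c_{s_i}+\lambda_j\eta_{s_i}^2,\qquad v_j^*=c_*+\lambda_j\eta_*^2,\qquad v_j^H=\sum_iH_iv_{ij}.$$
Assumptions 1 and 3 give
$$(v_{ij}-v_j^*)^2=O_1(n^{-1/4+o(1)}). \tag{12}$$

Let $\psi_t(y)=\int(1-e^{\mathrm iyx}+\mathrm iyx)F_t(dx)$. By Fubini's theorem,
$$\psi_t(y)=\mathrm iy\int_0^\infty\big[(1-e^{\mathrm iyx})\overline F_t^+(x)-(1-e^{-\mathrm iyx})\overline F_t^-(x)\big]dx,\qquad\operatorname{Re}\psi_t(y)=y\int_0^\infty\sin(yx)\overline F_t(x)\,dx. \tag{13}$$
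For $1<a<2$ we have $|y|\int_0^\infty(2\wedge|y|x)x^{-a}dx=C_a|y|^a$. Assumption 2(a,b) therefore gives
$$|\psi_t(y)|\le C|y|^\beta,\qquad\mathbf E|\psi_t(y)-\psi_s(y)|\le C\big(|y|^r+|t-s|^{1/2}|y|^\beta\big). \tag{14}$$
Finally, let $\Psi_j(u)=n^{-1}\sum_{l=1}^p\psi_*(ug_{j,l-1}/\sqrt\delta)$. Then $|\Psi_j(u)|\le C\delta^{1-\beta/2}$ for $0<u\le1$.

### A.2. Auxiliary lemmas

The first lemma is the stability bound. Its proof interchanges the fitted filter with an oracle filter, a device from adaptive filtering (Juditsky and Nemirovski, 2009; Harchaoui et al., 2018).

**Lemma 1.** *Let $y_l=v+\sum_{k=1}^KA_kz_k^l+e_l$ for $0\le l\le2K$, where $v$, $e_l$ and the sums are real. Suppose $|z_k|\le\varrho<1$ and $|e_l|\le\mu$. Then*
$$|\mathcal T_\mu(y)-v|\le4(K+1)\Lambda^2\mu,\qquad\Lambda=\Big(\frac{1+\varrho}{1-\varrho}\Big)^K.$$

**Proof.** Let $f^\circ$ consist of the real parts of the coefficients of the polynomial $\prod_k(z-z_k)/(1-z_k)$. Then $\sum_k f_k^\circ=1$ and $\|f^\circ\|_1\le\Lambda$. The filter $f^\circ$ annihilates the real sequence $\sum_kA_kz_k^l$. Hence $|(f^\circ*y)_l-v|\le\Lambda\mu$ for all $l$, and the criterion (4) at $f^\circ$ is at most $(4K+1)\Lambda^2\mu^2$.

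The same bound holds at $\hat f$. By the Cauchy–Schwarz inequality,
$$\|\hat f\|_1\le2(K+1)\Lambda,\qquad\max_{l\le K}|(\hat f*y)_l-(\hat f*y)_0|\le2(K+1)\Lambda\mu.$$
Now $\sum_lf^\circ_l(\hat f*y)_l=\sum_l\hat f_l(f^\circ*y)_l$. The left side is within $2(K+1)\Lambda^2\mu$ of $(\hat f*y)_0$. The right side is within the same distance of $v$. ∎

The next lemma uses the martingale approximation of Gordin (1969) twice, together with Lindeberg's replacement method.

**Lemma 2.** *Let $x,x'$ be $\mathcal F_{s_i}$-measurable and bounded by $L$, and put $a_l=xb_{jl}+x'b_{j'l}$. Then*
$$\mathbf E_ie^{\mathrm i(x\overline\chi_{ij}+x'\overline\chi_{ij'})}=\exp\Big(-\frac{\varsigma^2}2\sum_{l=1}^pa_l^2\Big)+O_1(n^{-1/4+o(1)}).$$

**Proof.** By independence and stationarity, we may take $x,x'$ deterministic and study $\sum_{l=1}^pa_l\chi_l$ given $\mathcal E_0$. Since $\delta^{-1/2}\le\sqrt p$,
$$|a_l|\le Cmp^{-1/2},\qquad|a_{l+1}-a_l|\le Cm^2p^{-3/2}.$$

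Let $z_l=\sum_{k\ge1}\mathbf E[\chi_{l+k}|\mathcal E_l]$, so that $\|z_l\|_3\le\Gamma_n$. The variables $d_l=\chi_l+z_l-z_{l-1}$ are martingale differences with $\|d_l\|_3\le3\Gamma_n$. Summation by parts gives $\sum a_l(\chi_l-d_l)=O_1(n^{o(1)}p^{-1/2})$. We may therefore replace $\chi_l$ by $d_l$.

Put $\pi_l=\chi_l^2+2\chi_lz_l-\varsigma^2$. For $k\ge1$,
$$\mathbf E[\pi_k|\mathcal E_0]=\sum_{l\in\mathbb Z}\big(\mathbf E[\chi_k\chi_{k+|l|}|\mathcal E_0]-\rho(l)\big).$$
Each term has $L^{3/2}$ norm at most $\gamma(k)$. Conditioning first on $\mathcal E_k$ shows that its norm is also at most $2\gamma(0)\gamma(|l|)$. Use the first bound for $|l|\le k$ and the second otherwise. This gives $\sum_{k\ge1}\|\mathbf E[\pi_k|\mathcal E_0]\|_{3/2}\le6\Gamma_n^2$.

Hence $z'_l=z_l^2-\sum_{k\ge1}\mathbf E[\pi_{l+k}|\mathcal E_l]$ satisfies $\|z'_l\|_{3/2}\le7\Gamma_n^2$, and
$$\mathbf E[d_l^2|\mathcal E_{l-1}]-\varsigma^2=\mathbf E[\pi_l+z_l^2-z_{l-1}^2|\mathcal E_{l-1}]=\mathbf E[z'_l-z'_{l-1}|\mathcal E_{l-1}]. \tag{15}$$

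Let $P_l=\exp\big(\mathrm i\sum_{k<l}a_kd_k-\frac{\varsigma^2}2\sum_{k>l}a_k^2\big)$. It is $\mathcal E_{l-1}$-measurable and bounded by one. Telescoping gives
$$e^{\mathrm i\sum a_ld_l}-e^{-\varsigma^2\sum a_l^2/2}=\sum_{l=1}^pP_l\big(e^{\mathrm ia_ld_l}-e^{-\varsigma^2a_l^2/2}\big).$$
By Taylor's formula and (15), the conditional expectation of this given $\mathcal E_0$ equals
$$-\frac12\mathbf E\Big[\sum_{l=1}^pa_l^2P_l(z'_l-z'_{l-1})\,\Big|\,\mathcal E_0\Big]+O_1(n^{o(1)}p^{-1/2}).$$
Since $|P_{l+1}-P_l|\le|a_ld_l|+\varsigma^2a_{l+1}^2$, we have $\|a_{l+1}^2P_{l+1}-a_l^2P_l\|_3\le n^{o(1)}p^{-3/2}$. A second summation by parts and Hölder's inequality bound the remaining sum by $n^{o(1)}p^{-1/2}$ in $L^1$. ∎

**Lemma 3.** *Uniformly in $i$, $j$ and $0<u\le1$,*
$$\overline Y_{ij}-S_{ij}=O_1(n^{-\kappa}), \tag{16}$$
$$\mathbf E_ie^{\mathrm iu\overline Y_{ij}}=\exp\big(-u^2v_{ij}/2-\Psi_j(u)\big)+O_1(n^{-1/8-\kappa}), \tag{17}$$
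$$\operatorname{Re}\Psi_j(u)=\sum_{k=1}^KA_{jk}u^{\beta_{k,*}}+O_1(n^{-1/8-\kappa}). \tag{18}$$
*The sum in (18) is real, and the random coefficients $A_{jk}$ do not depend on $u$.*

**Proof.** Assumption 1 gives $\overline V_{ij}=O_1(\sqrt\delta)$. Also $|\rho(l)|\le\gamma(0)\gamma(|l|)$, so $\sum|\rho(l)|\le2\Gamma_n^2$. Conditioning on $\mathcal F_1$ gives, for $s\le s_i$,
$$\mathbf E\Big(\sum_lb_{jl}(w_{s_i+l/n}-w_s)\chi_{ns_i+l}\Big)^2\le2L\Gamma_n^2\lambda_j(s_{i+1}-s). \tag{19}$$

*Proof of (16).* By Assumption 2(a), $\int_{|x|\le a}x^2F_t(dx)\le Ca^{2-\beta}$ and $\int_{|x|>a}|x|F_t(dx)\le Ca^{1-\beta}$. Split the compensated jumps at $a=\sqrt\delta$. This gives $\overline J_{ij}=O_1(\delta^{(2-\beta)/4})$. Moreover, $\mathbf E(\sigma_t-\sigma_*)^2\le CN\delta$ on the window. Together with (19) at $s=s_{-N}$, this proves (16).

*Proof of (17).* We may drop $V$ and, by (19), freeze $w$ at $s_i$. The cost is $O_1(n^{-1/4+o(1)})$. Let $G_t=ug_{j,l-1}/\sqrt\delta$ on the $l$th sampling interval of the block, and $U_t=\int_{s_i}^tG_s(\sigma_sdB_s+dJ_s)$. By independence of $\chi$, the conditional expectation factors as
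$$\mathbf E\big[e^{\mathrm iU_{s_{i+1}}}\big|\mathcal F_{s_i}\big]\cdot\mathbf E_ie^{\mathrm iuw_{s_i}\overline\chi_{ij}}.$$
By Lemma 2 and (3), the second factor is $\exp(-u^2\lambda_j\eta_{s_i}^2/2)+O_1(n^{-1/4+o(1)})$.

For the first factor, put
$$\Theta_t=\exp\Big(-\int_t^{s_{i+1}}\big(\tfrac12c_{s_i}G_s^2+\psi_*(G_s)\big)ds\Big).$$
This is $\mathcal F_{s_i}$-measurable, $|\Theta_t|\le1$, and $\Theta_{s_i}=\exp(-u^2c_{s_i}/2-\Psi_j(u))$. Apply Itô's formula to $e^{\mathrm iU_t}\Theta_t$. The local martingale part is bounded because all other terms are. Hence
$$\mathbf E\big[e^{\mathrm iU_{s_{i+1}}}\big|\mathcal F_{s_i}\big]-\Theta_{s_i}=\mathbf E\Big[\int_{s_i}^{s_{i+1}}e^{\mathrm iU_t}\Theta_t\Big(\tfrac12(c_{s_i}-c_t)G_t^2+\psi_*(G_t)-\psi_t(G_t)\Big)dt\,\Big|\,\mathcal F_{s_i}\Big].$$
By (14) and $|G|\le\sqrt{2/\delta}$, the $L^1$ norm of the right side is at most
$$C\big(\delta^{1/2}+\delta^{1-r/2}+(N\delta)^{1/2}\delta^{1-\beta/2}\big).$$
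This is $O(n^{-1/8-\kappa})$ because $r<3/2$ and $\beta<2$.

*Proof of (18).* Replace $\overline F_*$ by $Q_*$ in the second formula of (13). By Assumption 2(c), this changes $\operatorname{Re}\Psi_j(u)$ by $O_1(\delta^{1-r/2}+n^{-1/8}\delta^{1-\beta/2})$. For $y>0$ and $1<\operatorname{Re}b<2$,
$$y\int_0^\infty\sin(yx)x^{-b}dx=y^b\int_0^\infty x^{-b}\sin x\,dx,$$
with absolute convergence. Take $y=u|g_{j,l-1}|/\sqrt\delta$ and sum over $l$. ∎

Define
$$\xi_{ij}(u)=-\frac2{u^2}e^{u^2v_j^*/2}\big(\cos uS_{ij}-\mathbf E_i\cos uS_{ij}\big),\qquad Z_j(u)=\sum_iH_i\xi_{ij}(u).$$

**Lemma 4.** *For $u,u'\in\mathcal U$ we have $|\xi_{ij}(u)|\le n^{o(1)}$ and*
$$\mathbf E_i[\xi_{ij}(u)\xi_{ij'}(u')]=2(v_j^*)^21_{\{j=j'\}}+O_1(u_n^3),\qquad\mathbf E_i[\xi_{ij}(u)\Delta_iW]=O_1(n^{-1/4-\kappa}).$$

**Proof.** The bound on $\xi_{ij}$ follows from (10). The variables $\overline B_{ij}$, $j\le m$, are independent standard normal, and they are independent of $\mathcal G_i$ and $\chi$. Apply Lemma 2, (3) and the product formula for cosines. The conditional covariance then equals
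$$1_{\{j=j'\}}\frac{4\big(\cosh(uu'v_j^*)-1\big)}{u^2u'^2}+O_1(n^{-\kappa}).$$
The fraction is $2(v_j^*)^2+O(u_n^4(v_j^*)^4)$. The first identity now follows from (10).

For the second, expand $\cos(u\sigma_*\overline B_{ij}+uw_*\overline\chi_{ij})$ and use conditional independence. The product of cosines contributes zero, because $(\overline B_{ij},\Delta_iW)$ has a symmetric law. The product of sines contributes at most $C\sqrt\delta\,|\mathbf E_i\sin(uw_*\overline\chi_{ij})|$, which is $O_1(n^{-1/2+o(1)})$ by Lemma 2. ∎

**Lemma 5.** *We have $\max_j|Z_j(u_n)|=O_p(\varepsilon_n(\log n)^C)$. With probability tending to one,*
$$\max_j|\hat v_j-v_j^H-Z_j(u_n)|\le\sqrt{u_n}\,\varepsilon_n.$$

**Proof.** The first claim follows from Lemma 4, (11) and orthogonality of martingale differences.

Let $u\in\mathcal U$. In a Taylor expansion around $v_j^H$ the linear terms cancel. So (12) gives
$$\Big|\sum_iH_ie^{-u^2v_{ij}/2}-e^{-u^2v_j^H/2}\Big|\le\sum_iH_i(v_{ij}-v_j^H)^2\le\sum_iH_i(v_{ij}-v_j^*)^2=O_1(n^{-1/4+o(1)}).$$

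By (16), $\mathbf E|e^{\mathrm iu\overline Y_{ij}}-e^{\mathrm iuS_{ij}}|^2\le Cn^{-\kappa}$. By orthogonality and (11), the sum $\sum_iH_i(e^{\mathrm iu\overline Y_{ij}}-\mathbf E_ie^{\mathrm iu\overline Y_{ij}})$ therefore differs by $O_1(n^{-1/8-\kappa})$ from
$$M_j(u)=\sum_iH_i\big(e^{\mathrm iuS_{ij}}-\mathbf E_ie^{\mathrm iuS_{ij}}\big)=O_1(n^{-1/8+o(1)}).$$
Combining these bounds with (17),
$$\widehat\varphi_j(u)=e^{-\Xi}+M_j(u)+O_1(n^{-1/8-\kappa}),\qquad\Xi=u^2v_j^H/2+\Psi_j(u).$$

Here $\Xi\to0$ uniformly, and $e^\Xi=e^{u^2v_j^*/2}+O_1(n^{-\kappa})$. Factor out $e^{-\Xi}$, use $\log|1+x|=\operatorname{Re}x+O(|x|^2)$, and apply (18) and (10). We obtain
$$y_j(u)=v_j^H+Z_j(u)+2\sum_{k=1}^KA_{jk}u^{\beta_{k,*}-2}+O_p(n^{-1/8-\kappa}), \tag{20}$$
where the remainder is bounded simultaneously over all pairs $(j,u)$.

The leading covariance in Lemma 4 does not depend on $u,u'$. Hence $\mathbf E(Z_j(u)-Z_j(u_n))^2\le C\theta\varepsilon_n^2u_n^3$. Summing over all pairs and using (10),
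$$\max_{j,u}|Z_j(u)-Z_j(u_n)|=o_p(u_n\varepsilon_n).$$
The remainder in (20) is also $o_p(u_n\varepsilon_n)$.

With probability tending to one, Lemma 1 thus applies for all $j$ at once. We take $v=v_j^H+Z_j(u_n)$, $z_k=2^{\beta_{k,*}-2}$, $\varrho=2^{\beta-2}$ and $\mu=u_n\varepsilon_n$. By (10), $4(K+1)\Lambda^2u_n\le\sqrt{u_n}$. ∎

**Lemma 6.** *On $[1/(2L),\log^3n]^m$, the functions $\omega_j$ and $q$ and their Lipschitz constants are bounded by $(\log n)^C$. If $v_j=c+\lambda_j\eta^2$, then $2\theta q(v)\to8\eta c^{3/2}$ uniformly in $c\in[1/L,L]$ and $\eta\in[0,L^{3/2}]$.*

**Proof.** The first claim follows from the explicit formulas and the bound
$$T_0T_2-T_1^2=\sum_{j<j'}(\lambda_j-\lambda_{j'})^2v_j^{-2}v_{j'}^{-2}\ge(\log n)^{-C}.$$

We have $\lambda_j=(\pi j/\theta)^2(1+o(1))$ uniformly in $j$, with $\theta\to\infty$ and $m/\theta\to\infty$. Uniformly for $\eta\ge\eta_0>0$,
$$\frac{T_0}\theta\to\int_0^\infty\frac{dx}{(c+\pi^2\eta^2x^2)^2}=\frac1{4\eta c^{3/2}},\qquad T_1\le C\theta,\qquad T_2\ge m/C.$$
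Since $1/(\theta q)=T_0/\theta-T_1^2/(\theta T_2)$, the second claim holds for $\eta\ge\eta_0$. As the minimum of $\sum\omega_j^2v_j^2$ under (5), $q$ is nondecreasing in $\eta$. Letting $\eta_0\to0$ gives uniformity down to $\eta=0$. ∎

The last lemma serves the lower bounds. The idea of trading Brownian variance for small jumps is due to Jacod and Reiß (2014).

**Lemma 7.** *Let $J^0,J^1$ be pure jump Lévy martingales with even Lévy densities $\nu_0,\nu_1$ supported in $[-1,1]$, and put $D=\nu_1-\nu_0$. Let $M\ge4$ be even. Suppose that $d=\int x^2D\ge0$ and that $\int x^kD=0$ for even $k$ with $4\le k<M$. Let $\mathrm P_0$ and $\mathrm P_1$ be the laws of the observations (2), with independent standard normal noise, for $X=\sqrt{1+d}\,B+J^0$ and $X=B+J^1$ respectively. Then*
$$\|\mathrm P_0-\mathrm P_1\|_{TV}\le C_M\,n^{M/4}\int|x|^M|D(x)|\,dx.$$

**Proof.** Let $\mathsf G=(B_{i/n}+\chi_i)_{0\le i\le n}$, with covariance matrix $\mathsf S$, and let $e_t=(1_{\{i/n\ge t\}})_{0\le i\le n}$ for $t\in(0,1]$. Consider the ramp $\phi(s)=\min\{1,\sqrt n(s-t)_+\}$. We have $e_t=(\phi(i/n))_i+e'$, where $\int\phi'^2\le\sqrt n$ and $|e'|^2\le\sqrt n+1$. By the Cauchy–Schwarz inequality,
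$$e_t^\top\mathsf S^{-1}e_t=\sup_{a\ne0}\frac{(a\cdot e_t)^2}{\operatorname{Var}(a\cdot\mathsf G)}\le\int\phi'^2+|e'|^2\le3\sqrt n.$$

For measurable $|f|\le1$, the function $g(y)=\mathbf Ef(y+\mathsf G)$ is smooth with bounded derivatives. Differentiating the Gaussian density $M$ times along $e_t$ produces a Hermite polynomial. Therefore
$$|\partial_{e_t}^Mg|\le\sqrt{M!}\,(3\sqrt n)^{M/2}.$$

Let $Z^0=\sqrt d\,B'+J^0$ and $Z^1=J^1$ be independent, where $B'$ is a further Brownian motion. Put
$$I(t)=\mathbf Eg(\mathsf Z_t),\qquad\mathsf Z_t=\int_0^te_s\,dZ_s^1+\int_t^1e_s\,dZ^0_s.$$
Then $I$ is continuous, $I(0)=\int f\,d\mathrm P_0$ and $I(1)=\int f\,d\mathrm P_1$. Between sampling times $e_t$ is constant, and $I'$ is given by the difference of the two generators:
$$I'(t)=\mathbf E\int\Big(g(\mathsf Z_t+xe_t)-g(\mathsf Z_t)-x\,\partial_{e_t}g(\mathsf Z_t)-\frac{x^2}2\partial_{e_t}^2g(\mathsf Z_t)\Big)D(x)\,dx.$$
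The Taylor terms of orders $3,\dots,M-1$ integrate to zero. The bound on $\partial_{e_t}^Mg$ controls the remainder. ∎

### A.3. Proofs of the main theorems

**Proof of Theorem 1.** Let $c^H=\sum_iH_ic_{s_i}$. The difference $v_j^H-c^H$ is proportional to $\lambda_j$, so (5) gives
$$\hat c_\tau-c^H=\sum_j\omega_j(\hat v)(\hat v_j-v_j^H).$$
By Lemma 5 and (12),
$$\max_j|\hat v_j-v_j^*|=O_p(n^{-\kappa}). \tag{21}$$
Lemmas 5 and 6 and (10) now yield
$$\hat c_\tau-c^H=\sum_j\omega_j(v^*)Z_j(u_n)+o_p(\varepsilon_n).$$

By Assumption 1, $c_{s_0}-c_\tau=O_1(n^{-1/2})$ and, uniformly in $i$,
$$\mathbf E\big|c_{s_i}-c_{s_0}-\tilde\sigma_*\cdot(W_{s_i}-W_{s_0})\big|\le o(1)\sqrt{|i|\delta}.$$
Put $\overline H_i=\sum_{l>i}H_l$ for $i\ge0$ and $\overline H_i=-\sum_{l\le i}H_l$ for $i<0$. By (11) and rearrangement,
$$c^H-c_\tau=\sum_i\overline H_i\,\tilde\sigma_*\cdot\Delta_iW+o_p(\varepsilon_n).$$

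Thus $\hat c_\tau-c_\tau=\sum_i\zeta_i+o_p(\varepsilon_n)$, where
$$\zeta_i=H_i\sum_j\omega_j(v^*)\xi_{ij}(u_n)+\overline H_i\,\tilde\sigma_*\cdot\Delta_iW.$$
The weights are $\mathcal G_{-N}$-measurable. So $\zeta_i$ is $\mathcal G_{i+1}$-measurable and $\mathbf E_i\zeta_i=0$. Lemmas 4 and 6 and (11) give
$$\sum_i\mathbf E_i\zeta_i^2=2q(v^*)\sum_iH_i^2+\delta|\tilde\sigma_*|^2\sum_i\overline H_i^2+O_1\big(\varepsilon_n^2u_n^3(\log n)^C+n^{-1/4-\kappa}\big).$$

Uniformly over the admissible bandwidths, $\delta/h\to0$ and $N\delta/h\to\infty$. Local averages of $H$ converge to $H$ in $L^2$, so $(h/\delta)\sum H_i^2\to\int H^2$. Dominated convergence gives $(\delta/h)\sum\overline H_i^2\to\int\overline H^2$. Let $\Sigma_n^*$ be (7) with the coefficients evaluated at $s_{-N}$. By Lemma 6,
$$\mathbf E\Big|\sum_i\mathbf E_i\zeta_i^2-\Sigma_n^*\Big|=o(\varepsilon_n^2).$$
Since $\Sigma_n^*\le C\varepsilon_n^2$, this proves the rate.

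Assumptions 1 and 3 give $\Sigma_n-\Sigma_n^*=o_p(\varepsilon_n^2)$. Also $\max_iH_i\le n^{-1/4+o(1)}$, so
$$\varepsilon_n^{-4}\sum_i\mathbf E\zeta_i^4\le C\varepsilon_n^{-4}N\big(n^{-1+o(1)}+\delta^2\big)=n^{-1/4+o(1)}.$$

Divide $\zeta_i$ by the $\mathcal G_{-N}$-measurable variable $(\Sigma_n^*\vee(\varepsilon_n^2/\log n))^{1/2}$. Under the nondegeneracy hypothesis, this variable equals $\sqrt{\Sigma_n}(1+o_p(1))$. The resulting martingale array has conditional variances summing to $1+o_p(1)$ and fourth moments summing to $o(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance) gives (8). ∎

**Proof of Theorem 2.** Apply (21) and Lemma 6 at time $t_1$, and use the continuity in Assumptions 1 and 3. This gives $\check\Upsilon-8\eta_\tau\sigma_\tau^3\to^p0$.

Let $t'=t_{m'+1}$ and write $\tilde\sigma_{t'}=|\tilde\sigma_{t'}|\mathbf e$ with an $\mathcal F_{t'}$-measurable unit vector $\mathbf e$. The variables $N_l=n^{1/16}\mathbf e\cdot(W_{t_l}-W_{t_{l+1}})$ are independent standard normal. Theorem 1 holds along arbitrary sequences of times. With Assumption 1, it gives
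$$n^{1/16}(\check c_l-\check c_{l+1})=|\tilde\sigma_{t'}|N_l+e_l,\qquad\max_l\mathrm P(|e_l|>x)\to0\quad\text{for every }x>0.$$
The proportion of indices with $|e_l|>x$ therefore tends to zero in probability. Up to an error $x$, $z\check\sigma$ lies between $|\tilde\sigma_{t'}|$ times two empirical quantiles of $(|N_l|)$ of order $1/2+o_p(1)$. These quantiles converge to $z$. Hence $\check\sigma-|\tilde\sigma_\tau|\to^p0$ and $\widehat\Sigma_n-\Sigma_n=o_p(\varepsilon_n^2)$. This proves the first claim.

Since $N\delta=o(n^{-1/8})$, the pilot estimators are $\mathcal G_{-N}$-measurable. Under the additional hypothesis, $\check\Upsilon^{1/2}/\check\sigma$ lies in a fixed compact subinterval of $(0,\infty)$ with probability tending to one. We may clip it to that interval and apply Theorem 1. For the exponential kernel, $\int H^2=\int\overline H^2=1/4$. Hence
$$\Sigma_n=n^{-1/4}\big(2\eta_\tau\sigma_\tau^3|\tilde\sigma_\tau|^2\big)^{1/2}(1+o_p(1)).\qquad∎$$

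**Proof of Theorem 3.** Let $K=\lfloor b\log n\rfloor$ from now on. If $b>0$ is small, then $K+1\le K_n$ for infinitely many $n$, and we work along these $n$.

In each part we construct two models as in Lemma 7 that lie in $\mathcal P_n(r,\beta)$, with $d\ge2n^{-a}$ and $\|\mathrm P_0-\mathrm P_1\|_{TV}\to0$. Their volatilities differ by $d$. Every estimator then errs by at least $d/2$, under one of them, with probability at least $1/2-o(1)$. This is (9). If $d\le1$, Assumptions 1, 2(b) and 3 hold trivially, so only 2(a) and 2(c) need checking.

*Part 1.* Take $b\le a/\log8$. Put $\alpha=\min\{1/5,e^{-2/b}\}$, $s=\alpha/K$, $\beta=2-\alpha$ and $\beta_k=2-(K+k)s$ for $0\le k\le K$. On $0<|x|\le1$ let
$$\nu_1(x)=2^{1-K}\sum_{k\text{ even}}\binom Kk|x|^{-1-\beta_k},\qquad\nu_0(x)=2^{1-K}\sum_{k\text{ odd}}\binom Kk|x|^{-1-\beta_k}.$$
Each tail $\overline F$ is a convex combination of the functions $(2/\beta_k)(x^{-\beta_k}-1)_+$, where $3/2<\beta_k\le\beta$. It is at most $2x^{-\beta}$, and it lies within $2x^{-r}$ of a sum of at most $K+1$ powers. So Assumption 2 holds for every $r$.

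The difference is $D(x)=2^{1-K}|x|^{\alpha-3}(1-|x|^s)^K$ on $|x|\le1$. The beta integral gives
$$\int_0^1x^{z-1}(1-x^s)^Kdx=\frac1z\prod_{k=1}^K\frac{ks}{z+ks},\qquad z>0.$$
Taking $z=\alpha$ and $z=2+\alpha$,
$$d=\frac{2^{2-K}}{\alpha}\binom{2K}K^{-1}\ge2\cdot8^{-K}\ge2n^{-a},\qquad\int x^4|D|\le\alpha^K\le\frac{n^{-2}}\alpha.$$
Also $d\to0$. Lemma 7 with $M=4$ gives $\|\mathrm P_0-\mathrm P_1\|_{TV}=O(1/n)$.

*Part 2.* Put $\mu=(\beta-3/2)/2\in(0,1/4)$ and take $b$ with $b\log(8e)\le\mu/4$. Let
$$\iota=\mu b,\qquad r=\tfrac32-\iota,\qquad a=\tfrac18-\iota,\qquad x_n=n^{-1/4-\iota},\qquad\mu_k=\mu(1+k/K).$$
We use a Müntz–Legendre function (Borwein, Erdélyi and Zhang, 1994), defined by
$$\widehat R(z)=\frac1{z-\mu_0}\prod_{k=1}^K\frac{z+\mu_k}{z-\mu_k}=\sum_{k=0}^K\frac{R_k}{z-\mu_k},\qquad R(t)=\sum_{k=0}^KR_ke^{\mu_kt}.$$
It has three properties.

- The residues satisfy $|R_k|\le(4K)^K/(k!(K-k)!)$. Hence $\sum|R_k|\le(8e)^K\le n^{\mu/4}$.
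- The Fourier transform of $R1_{(-\infty,0]}$ is $-\widehat R(\mathrm iy)$, whose modulus is $(y^2+\mu^2)^{-1/2}$. By Plancherel's theorem, $\int_{-\infty}^0R^2=1/(2\mu)$.
- Since $\mu_k<1/2$, we have $\int_0^\infty e^{-t/2}R(t)\,dt=\widehat R(1/2)\ge2e^{4\mu K}\ge n^{4\iota}/2$.

For $x>0$ set
$$D_0(x)=x_n^\iota\,x^{-5/2}R\big(\log(x_n/x)\big)=x_n^\iota\sum_{k=0}^KR_kx_n^{\mu_k}x^{-5/2-\mu_k}.$$
The three properties give, in the same order,
$$|D_0(x)|\le x^{-1-\beta}\quad(x\le1), \tag{22}$$
$$\int_{x\vee x_n}^\infty|D_0|\le Cx_n^\iota(x\vee x_n)^{-3/2}\le Cx^{-r}\quad(x>0), \tag{23}$$
$$\int_0^{x_n}x^2D_0=x_n^{1/2+\iota}\widehat R(1/2)\ge\tfrac12n^{-1/8+3\iota}. \tag{24}$$
In (23) we used the Cauchy–Schwarz inequality, and in (24) that $\iota\le1/4$.

Fix an even $M$ with $(M-2)\iota>1/2$. A Vandermonde system provides numbers $f_0,\dots,f_{M/2-2}$, depending only on $M$, such that
$$\sum_lf_l2^{-2l}=1,\qquad\sum_lf_l2^{-kl}=0\quad(k=4,6,\dots,M-2).$$
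Define
$$D(x)=n^{-\iota}\sum_lf_l2^lD_0(2^l|x|)1_{\{2^l|x|\le x_n\}},\qquad\nu_0(x)=|x|^{-1-\beta}1_{\{|x|\le1\}},\qquad\nu_1=\nu_0+D.$$
By (22), $|D|\le Cn^{-\iota}\nu_01_{\{|x|\le x_n\}}$. Hence $\nu_1\ge0$, $d\to0$, and Assumption 2(a) holds for both models.

The tail of $\nu_1$ is
$$\frac2\beta(x^{-\beta}-1)_++2n^{-\iota}\sum_lf_l\Big(\int_{2^lx}^\infty D_0-\int_{(2^lx)\vee x_n}^\infty D_0\Big).$$
The first term is the tail of $\nu_0$, and it lies within $\frac43x^{-r}$ of $(2/\beta)x^{-\beta}$. The first integral is a linear combination of the $K+1$ powers $x^{-3/2-\mu_k}$, one of which is $x^{-\beta}$. By (23), the second integral contributes $O(n^{-\iota}x^{-r})$. So Assumption 2(c) holds for both models.

By the choice of $f_l$, the moments of $D$ of orders $4,6,\dots,M-2$ vanish. By (24),
$$d=2n^{-\iota}\int_0^{x_n}x^2D_0\ge n^{-1/8+2\iota}\ge2n^{-a}.$$
Finally, Lemma 7 gives
$$\|\mathrm P_0-\mathrm P_1\|_{TV}\le Cn^{M/4}x_n^{M-2}=Cn^{1/2-(M-2)\iota}\to0.\qquad∎$$
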